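\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Stationary points of a weighted log-det program\\ for low-rank recovery from local measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-norm and mixed-norm programs estimate a low-rank matrix from local measurements, provided that the matrix is not spiky. We study a nonconvex counterpart: the log-det heuristic with smoothing parameter $\delta$, minimized jointly over the matrix and over weights on its rows and columns. Let $d$ be the sum of the dimensions. If entries are sampled independently with probability $p$, then with high probability, simultaneously for all rank-$r$ matrices and all $\delta>0$, \emph{every stationary point} has Frobenius error $O(\delta\sqrt r)$ outside $O(r\log^2 d/p)$ rows and columns. With $L$ Gaussian sketches per column, the same holds outside $O(rd/L)$ columns. No incoherence, spikiness or conditioning assumption is made. For square matrices these counts are optimal among uniform guarantees, up to a factor $\log^2 d$ and a constant, respectively. Next, suppose that a fixed matrix has leverage scores below a small multiple of $p/\log^2 d$ or, for sketching with $L\gtrsim\log d$, column leverage scores below a small multiple of $L/d$. Then with high probability it is the only stationary point for small $\delta$. The results survive the adversarial addition of measurements of the same type. A reweighted nuclear-norm algorithm attains the error bounds from any feasible starting point.
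\end{abstract}

\section{Introduction}

We study the recovery of a matrix $M\in\R^{d_1\times d_2}$ of low or approximately low rank from linear measurements $y=\mathcal A(M)$, each of which involves a single entry or a single column. Throughout, $d=d_1+d_2\ge 8$, and $\K$ is the kernel of $\mathcal A$.

Lee, Srinivasa, Junge and Romberg \cite{lee} proposed matching the regularizer to the measurements. This leads to the max norm for entry sampling, as in \cite{caizhou}, and to the mixed norm for column-wise sketching. Their bounds are uniform over a convex class of matrices. They depend, however, on the largest entry or column of $M$, and they do not vanish in the absence of noise. A common response is to use a concave surrogate of the rank, such as the log-det function \cite{fazel}. One then has to ask whether a local method can stop at a wrong answer. We show that a log-det program adapted to the measurements removes both restrictions outside a few rows and columns, and that this is true at all of its stationary points.

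\subsection{A regularizer with adaptive weights}

The kernel of a local measurement operator is invariant under certain diagonal scalings. We refer to rows and columns as \emph{lines}, and we call a line \emph{weighted} if the model allows it to be rescaled.

\medskip\noindent\textbf{Matrix completion.} Each entry is observed independently with probability $p$. All rows and all columns are weighted.

\medskip\noindent\textbf{Column-wise sketching.} We observe $\xi_{jl}^\top Me_j$ for $j\in[d_2]$ and $l\in[L]$, where $L\le d_1$ and the $\xi_{jl}$ are independent $\mathcal N(0,I_{d_1})$ vectors. Only the columns are weighted.

\medskip
Weights $a\in(0,1]^{d_1}$ and $b\in(0,1]^{d_2}$ are \emph{admissible} if they equal $1$ on every line that is not weighted. Writing $D_a=\mathrm{diag}(a)$, we have in both models
\begin{equation}\label{eq:inv}
D_a\K D_b=\K\quad\text{for all admissible }(a,b).
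\end{equation}
The max norm of $X$ is the largest value of $\|D_aXD_b\|_*$ over Euclidean unit vectors $a$ and $b$. The mixed norm is the largest value of $\|XD_b\|_*$. Both therefore emphasize the heaviest lines. We let the program discount heavy lines instead, at a logarithmic price. With $f(Z)=\sum_q\log(1+\sigma_q(Z))$, consider
\begin{equation}\label{eq:prog}
\begin{array}{ll}
\displaystyle\mathop{\text{minimize}}_{X,a,b} &\displaystyle F(X,a,b)=f\Big(\frac{D_aXD_b}{\delta}\Big)-\lambda\sum_i\log a_i-\lambda\sum_j\log b_j\\[8pt]
\text{subject to} & \mathcal A(X)=y,\quad (a,b)\text{ admissible}.
\end{array}
\end{equation}
Freezing all weights at $1$ gives the heuristic of Fazel, Hindi and Boyd \cite{fazel}. A feasible point is \emph{stationary} if $F$ does not decrease at a linear rate along any feasible direction. Every local minimizer is stationary. Section~\ref{sec:alg} defines the weaker notion of an \emph{$\epsilon$-stationary} point and shows that stationary points are $0$-stationary.

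\subsection{A geometric condition on the kernel}

Fix a reference matrix $M_0$ of rank $r_0\ge0$, with compact singular value decomposition $U\Sigma_0V^\top$. We write $P_i$ for the $i$th row of a matrix $P$. The \emph{leverage scores} of $M_0$ are the numbers $\|U_i\|_2^2$ and $\|V_j\|_2^2$. Let $\mu>0$ be an upper bound for the scores of the weighted lines. Our uniform results take $M_0=0$, in which case all terms involving $U$ and $V$ are absent.

A \emph{representation} of $H$ relative to admissible weights $(a,b)$ is an identity
\begin{equation}\label{eq:rep}
H=PQ^\top+D_aUA^\top+BV^\top D_b,\qquad P\in\R^{d_1\times d},\ Q\in\R^{d_2\times d}.
\end{equation}
For $\theta>0$, its \emph{$\theta$-energies} on row $i$ and on column $j$ are
\[
\|P_i\|_2^2+\frac{\mu}{\theta}\|B_i\|_2^2\qquad\text{and}\qquad \|Q_j\|_2^2+\frac{\mu}{\theta}\|A_j\|_2^2 .
\]
Its \emph{total $\theta$-energy} is the sum over all $d$ lines.

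\begin{defi}\label{def:ker}
The subspace $\K$ satisfies the \emph{kernel condition} with constant $\rho\in(0,1]$ if the following holds for all real $\theta,k>0$ and all admissible $(a,b)$ with at most $k$ entries below $1$. If $H\in\K$ has a representation relative to $(a,b)$ whose $\theta$-energy is at most $\theta$ on each weighted line and at most $k\theta$ in total, then $\fro H^2\le k\theta^2/\rho$.
\end{defi}

For $M_0=0$, this bounds the Frobenius norm on $\K$ in terms of a factorization of the kind that defines the max norm or the mixed norm. Unlike a restricted isometry property, it allows $\K$ to contain low-rank matrices. The next proposition is deterministic and is the core of the paper.

\begin{prop}\label{prop:main}
There are absolute constants $\eta,\gamma\in(0,1)$ and $C$ with the following property. Suppose that $\K$ satisfies \eqref{eq:inv} and the kernel condition, that $\mu\le\eta\lambda$, and that $\lambda\le\eta^3\rho$. Let $M$ be any matrix, let $\delta>0$, and let $(X,a,b)$ be $\epsilon$-stationary for \eqref{eq:prog}. Put
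\begin{equation}\label{eq:chi}
\chi=\epsilon+\sum_q\min\Big(1,\frac{\sigma_q(M-M_0)}{\delta}\Big)+\frac{r_0\delta}{\sigma_{r_0}(M_0)},
\end{equation}
where the last term is $0$ if $M_0=0$.
\begin{enumerate}
\item[(i)] After at most $C\chi/\lambda$ weighted lines are deleted, the remaining submatrix of $X-M$ has Frobenius norm at most $C\delta\sqrt\chi$.
\item[(ii)] If $\chi\le\gamma\lambda$, no line needs to be deleted. If also $M=M_0$ and $\epsilon=0$, then $(X,a,b)=(M,\one,\one)$.
\end{enumerate}
\end{prop}

\subsection{Uniform recovery without incoherence}

In the theorems below we take, for a suitable absolute constant $c_0>0$,
\begin{equation}\label{eq:lam}
\lambda=\frac{c_0\,p}{\log^2 d}\quad\text{for completion},\qquad \lambda=\frac{c_0L}{d}\quad\text{for sketching}.
\end{equation}
This choice does not involve the rank.

\begin{theorem}\label{thm:unif}
In either model, the following holds with probability at least $1-d^{-10}$. For every integer $r\ge1$, every $\delta>0$, every $M$ with $\sum_{q>r}\sigma_q(M)\le r\delta$, and every stationary point $(X,a,b)$ of \eqref{eq:prog}, one can delete at most $Cr/\lambda$ weighted lines so that the remaining submatrix of $X-M$ has Frobenius norm at most $C\delta\sqrt r$.
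\end{theorem}

If $M$ has rank $r$, then $\delta$ may be arbitrarily small, at no cost in measurements. For square matrices, $O(rd\log^2d)$ entries or $O(rd)$ sketches thus make every stationary point arbitrarily accurate on $99\%$ of the rows and columns, for all rank-$r$ matrices at once.

Theorem~\ref{thm:unif} also covers arbitrary noise in completion. Suppose that $\rank M\le r\le d$ and that the observed entries are perturbed by a nonzero matrix $\Xi$ supported on them. Apply the theorem to $M+\Xi$ with $\delta=\sqrt d\,\fro\Xi/r$. The error on the remaining submatrix is then $O(\sqrt{d/r}\,\fro\Xi)$.

No uniform guarantee can avoid deleting lines.

\begin{theorem}\label{thm:lower}
Let $d_1=d_2=n$. For completion, let any set of at most $pn^2$ entries be observed, and put $s=\lfloor1/(4p)\rfloor$. For sketching, let the vectors $\xi_{jl}$ be arbitrary, and put $s=\lfloor(n-1)/L\rfloor$. Suppose $1\le rs\le n/2$. For every deterministic estimator and every $t>0$, there is a matrix of rank at most $r$ on which the Frobenius error remains at least $t$ after any deletion of fewer than $rs/2$ weighted lines.
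\end{theorem}

In this range, the number of deleted lines in Theorem~\ref{thm:unif} is optimal up to $O(\log^2d)$ for completion and up to a constant for sketching.

\subsection{Exact recovery of incoherent matrices}

For a fixed incoherent matrix, the program has a single stationary point.

\begin{theorem}\label{thm:exact}
Fix $M$ of rank $r\ge1$ whose leverage scores on the weighted lines are at most $c\lambda$. For sketching, assume also $L\ge C\log d$. With probability at least $1-d^{-10}$, for every $0<\delta\le c\lambda\sigma_r(M)/r$, the only stationary point of \eqref{eq:prog} is $(M,\one,\one)$.
\end{theorem}

Let $\mu_0$ be the usual incoherence parameter. For completion, the hypothesis holds when $p\gtrsim\mu_0r\log^2d/\min(d_1,d_2)$. For sketching it holds when $Ld_2\gtrsim\mu_0rd$ and $L\gtrsim\log d$, where $\mu_0$ concerns only the right singular vectors. The condition number does not enter.

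The kernel condition passes to subspaces. Hence Theorems~\ref{thm:unif} and~\ref{thm:exact} remain true if an adversary, who sees everything, adds further entries or further column-wise measurements, respectively.

\subsection{Summary of contributions and related work}

The main contribution is a global description of the stationary points of \eqref{eq:prog} at sample sizes that are linear in the rank. To our knowledge, no earlier result of this type for matrix completion dispenses with incoherence. We compare with the closest lines of work.

\textbf{Log-det and reweighting methods.} The log-det heuristic and its minimization by successive semidefinite programs are due to \cite{fazel}. Global guarantees for reweighted methods \cite{fornasier,mohan} use a null space property that entry sampling does not have. For completion, K\"ummerle and Mayrink Verdun \cite{kummerle} proved local convergence at a near-optimal sample size. Our results are global, but they concern the program with optimized weights.

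\textbf{Benign landscapes.} Regularized factored least squares has no spurious local minima for a fixed incoherent matrix \cite{gelee,gejin,chenli}. The sampling rates in these works are at least quadratic in $r$ and depend on the condition number. Cheng and Ge \cite{cheng} showed that extra observations can create spurious minima. On the other hand, the factored objective has $O(rd)$ variables, whereas ours has about $d_1d_2$.

\textbf{Recovery without incoherence.} Kelner et al.\ \cite{kelner} recover $99\%$ of the rows and columns of any fixed rank-$r$ matrix. They use $rd^{1+o(1)}$ entries, up to factors logarithmic in the accuracy, and their algorithm is much faster than ours. Theorem~\ref{thm:unif} is uniform over matrices and over stationary points, and its sample size does not depend on the accuracy. The uniform result of \cite{bhojanapalli} needs strong incoherence and order $r^2d$ entries.

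\textbf{Incoherent matrices.} Nuclear-norm minimization completes these with one logarithm fewer than Theorem~\ref{thm:exact} \cite{hariri,yan}, and particular nonconvex algorithms are near-optimal \cite{cailu}. For completion, the new content of Theorem~\ref{thm:exact} is therefore the absence of other stationary points. For sketching, the gradient method of \cite{nayer} uses order $r^2d$ measurements.

\textbf{Techniques.} Rescaling rows to flatten leverage scores goes back at least to Forster \cite{forster}. Cohen et al.\ \cite{cohen} showed that it suffices to discount few rows, and Lemma~\ref{lem:trim} is an analogue for factorization norms. Row and column weights were used for completion in \cite{chenward,wang}. Fast rates over the max-norm ball appear in \cite{foygel}. Our kernel estimate for completion combines Maurey's sampling idea, which drives the entropy estimates of \cite{lee}, with the PAC-Bayesian method for margin bounds \cite{langford}.

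Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:alg} treats stationarity and the algorithm. Section~\ref{sec:trim} proves the trimming lemma. Section~\ref{sec:ker} verifies the kernel condition. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\section{Notations and preliminaries}\label{sec:prelim}

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\fro\cdot$ and $\|\cdot\|_*$. Singular values are listed in decreasing order. For an orthogonal projection $\Pi$ we put $\Pi^\perp=I-\Pi$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. We often use $\|PQ^\top\|_*\le\fro P\fro Q$. The \emph{balanced factorization} of a matrix with singular value decomposition $S\Sigma T^\top$ is $P=S\Sigma^{1/2}$, $Q=T\Sigma^{1/2}$.

If $S$ has $n$ orthonormal columns, expanding the square gives
\begin{equation}\label{eq:proj}
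\fro{\Pi-SS^\top}^2=\rank\Pi-n+2\fro{\Pi^\perp S}^2 .
\end{equation}

\begin{lemma}\label{lem:frames}
Let $S$ and $T$ have $n$ orthonormal columns, and suppose $\fro{S-S'}^2+\fro{T-T'}^2\le x$. Then $S'$ and $T'$ together have at most $4x$ singular values below $1/2$. If $\Sigma\in\R^{n\times n}$ has all singular values at least $\sigma>0$, then $S'\Sigma T'^\top$ has at least $n-4x$ singular values that are at least $\sigma/4$.
\end{lemma}

\begin{proof}
The first claim follows from Mirsky's inequality $\sum_q(\sigma_q(S')-1)^2\le\fro{S-S'}^2$ and its analogue for $T'$. Let $E_S,E_T\subset\R^n$ be spanned by the right singular vectors of $S'$ and $T'$ with singular values at least $1/2$. The space $E_T\cap\Sigma^{-1}E_S$ has dimension at least $n-4x$. Each $w$ in it equals $T'^\top z$, where $z$ depends linearly on $w$ and $\|z\|_2\le2\|w\|_2$. Then $\|S'\Sigma T'^\top z\|_2\ge\sigma\|w\|_2/2\ge\sigma\|z\|_2/4$.
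\end{proof}

\section{Stationary points and a reweighted algorithm}\label{sec:alg}

\subsection{Majorization of the objective}

For a feasible point, write $Z=D_aXD_b/\delta=\sum_q\sigma_q\hat u_q\hat v_q^\top$ and set
\[
W_1=\big(I+(ZZ^\top)^{1/2}\big)^{-1/2},\qquad W_2=\big(I+(Z^\top Z)^{1/2}\big)^{-1/2}.
\]
Then $\|W_1ZW_2\|_*=\sum_q\sigma_q/(1+\sigma_q)$. The \emph{loads} of row $i$ and of column $j$ are
\[
\sum_q\frac{\sigma_q}{1+\sigma_q}\,\hat u_q(i)^2\qquad\text{and}\qquad\sum_q\frac{\sigma_q}{1+\sigma_q}\,\hat v_q(j)^2 .
\]

\begin{lemma}\label{lem:major}
For every $Z'$,
\begin{equation}\label{eq:majX}
f(Z')-f(Z)\le\|W_1Z'W_2\|_*-\|W_1ZW_2\|_* .
\end{equation}
If the weight of a line with load $\ell$ is multiplied by $\sqrt t$, then $F$ increases by at most
\begin{equation}\label{eq:majw}
\tfrac12\big((t-1)\ell-\lambda\log t\big).
\end{equation}
\end{lemma}

\begin{proof}
Horn's inequality \cite[Section 3.3]{horn} states that $\sum_q\phi(\sigma_q(PQ^\top))\le\sum_q\phi(\sigma_q(P)\sigma_q(Q))$ whenever $\phi(e^x)$ is convex and increasing. Take $\phi(x)=\log(1+x)$ and use $(1+st)^2\le(1+s^2)(1+t^2)$. This gives
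\begin{equation}\label{eq:fact}
f(PQ^\top)\le\tfrac12\log\det(I+PP^\top)+\tfrac12\log\det(I+QQ^\top),
\end{equation}
with equality for a balanced factorization. Linearize the concave function $\log\det$ at $W_1^{-2}$ and at $W_2^{-2}$. The right side of \eqref{eq:fact} is then at most
\[
f(Z)-\|W_1ZW_2\|_*+\tfrac12\big(\fro{W_1P}^2+\fro{W_2Q}^2\big).
\]
Minimizing over factorizations $Z'=PQ^\top$ proves \eqref{eq:majX}.

Now let $Z=PQ^\top$ be balanced. Multiplying row $i$ of $P$ by $\sqrt t$ multiplies $\det(I+P^\top P)$ by $1+(t-1)\ell$, where $\ell$ is the load of that row. So \eqref{eq:majw} follows from \eqref{eq:fact} and $\log(1+x)\le x$. Columns are treated in the same way.
\end{proof}

By \eqref{eq:inv}, the feasible values of $Z$ for fixed weights form the affine space $Z+\K$.

\begin{defi}
A feasible point is \emph{$\epsilon$-stationary} if
\begin{enumerate}
\item[(S1)] $\|W_1ZW_2\|_*\le\|W_1(Z+H)W_2\|_*+\epsilon$ for all $H\in\K$;
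\item[(S2)] every weighted line has load at most $2\lambda$, and every line of weight below $1$ has load at least $\lambda/2$.
\end{enumerate}
\end{defi}

A stationary point is $0$-stationary. Indeed, if (S1) fails for $\epsilon=0$ and some $H$, then convexity and \eqref{eq:majX} show that $F$ decreases at a linear rate along $Z+tH$. The function \eqref{eq:majw} vanishes at $t=1$ and has derivative $(\ell-\lambda)/2$ there. Stationarity therefore forces $\ell\le\lambda$ on weighted lines, with equality when the weight is below $1$.

By duality for the quotient norm, (S1) provides a matrix $G$ with
\begin{equation}\label{eq:G}
G\in\K^\perp,\qquad G=W_1\Gamma W_2,\quad\|\Gamma\|\le1,\qquad\langle G,Z\rangle\ge\sum_q\frac{\sigma_q}{1+\sigma_q}-\epsilon .
\end{equation}
In particular $\|G\|\le1$.

\subsection{Algorithm}

Start from any feasible $X^0$, with all weights equal to $1$. At each step apply the first applicable rule.
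\begin{enumerate}
\item If a weighted line has load above $2\lambda$, divide its weight by $\sqrt2$.
\item If a line of weight below $1$ has load below $\lambda/2$, multiply its weight by $\sqrt2$.
\item Minimize $\|W_1Z'W_2\|_*$ over $Z'\in Z+\K$. If the minimum is below $\|W_1ZW_2\|_*-\epsilon$, replace $X$ by $\delta D_a^{-1}Z'D_b^{-1}$. Otherwise stop.
\end{enumerate}
Rule 3 is a semidefinite program. The weights remain powers of $2^{-1/2}$, so they stay admissible. By Lemma~\ref{lem:major}, rules 1 and 2 decrease $F$ by at least $\lambda/11$, and an update by rule 3 decreases it by more than $\epsilon$. Also $F\ge0$ always, and $F\le d\log(1+\|X^0\|/\delta)$ initially. This proves the following lemma.

\begin{lemma}\label{lem:alg}
For $\epsilon>0$, the algorithm stops at an $\epsilon$-stationary point after at most
\[
d\log(1+\|X^0\|/\delta)\big/\min(\epsilon,\lambda/11)
\]
updates.
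\end{lemma}

\section{Trimming a factorization}\label{sec:trim}

The kernel condition applies to matrices with bounded energy on every weighted line. Any matrix can be brought to this form by discounting some lines. It will be important that their number is controlled by the matrix \emph{after} discounting. Products of weight vectors are taken entrywise.

\begin{lemma}\label{lem:trim}
Let $H$ be a matrix, let $(a,b)$ be admissible, and let $\theta>0$. There are admissible weights $(\alpha,\beta)$ and a representation of $\bar H=D_\alpha HD_\beta$ relative to $(\alpha a,\beta b)$ such that:
\begin{enumerate}
\item[(a)] its $\theta$-energy on each weighted line is at most $\theta$;
\item[(b)] its total $\theta$-energy $\nu$ is minimal among representations of $\bar H$ relative to $(\alpha a,\beta b)$;
\item[(c)] at most $\nu/\theta$ entries of $(\alpha,\beta)$ are below $1$.
\end{enumerate}
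\end{lemma}

\begin{proof}
For a representation of $H$ relative to $(a,b)$, let $\mathcal E_i$ and $\mathcal E'_j$ be its energies. Minimize
\[
\sum_i\big(\alpha_i^2\mathcal E_i-\theta\log\alpha_i^2\big)+\sum_j\big(\beta_j^2\mathcal E'_j-\theta\log\beta_j^2\big)
\]
jointly over such representations and over admissible $(\alpha,\beta)$. All terms are nonnegative. On a sublevel set the weights are bounded away from zero, and so $P,Q,A,B$ are bounded. Hence the minimum is attained.

The map $(P,Q,A,B)\mapsto(D_\alpha P,D_\beta Q,D_\beta A,D_\alpha B)$ is a bijection onto the representations of $\bar H$ relative to $(\alpha a,\beta b)$. It multiplies the energies by $\alpha_i^2$ and $\beta_j^2$. This gives (b). Optimality on a weighted row gives $\alpha_i^2=\min(1,\theta/\mathcal E_i)$. Thus $\alpha_i^2\mathcal E_i\le\theta$, with equality if $\alpha_i<1$. The same holds for columns, which proves (a) and (c).
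\end{proof}

\section{Kernel estimates for local measurements}\label{sec:ker}

In this section $U$, $V$ and $\mu\le1$ are fixed before the measurements are drawn.

\subsection{Entry sampling}

\begin{prop}\label{prop:mc}
For matrix completion, the kernel condition holds with $\rho=cp/\log^2d$, with probability at least $1-d^{-10}$.
\end{prop}

\begin{proof}
If $k<1$ in Definition~\ref{def:ker}, all weights equal $1$. We may then replace $(\theta,k)$ by $(\theta\sqrt k,1)$, since this multiplies each energy by at most $k^{-1/2}$ and leaves the conclusion unchanged. By homogeneity, it therefore suffices to treat $k\ge1$ and $\theta=1$. In that case $|H_{ij}|\le3$ for all $i,j$.

We bound the number of entries of $H$ above each level $t\in\{2,1,1/2,\dots\}$ with $t\ge1/d$. Fix a level and put $n=\lceil C_1t^{-2}\log d\rceil$, where $C_1$ is a large absolute constant. For parameters
\[
\zeta=(\tilde P,\tilde Q,\tilde A,\tilde B,\tilde a,\tilde b),\qquad \tilde P\in\R^{d_1\times n},\ \tilde Q\in\R^{d_2\times n},
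\]
define
\[
\tilde H=\frac1n\tilde P\tilde Q^\top+\frac1{\sqrt{n\mu}}\big(D_{\tilde a}U\tilde A^\top+\tilde BV^\top D_{\tilde b}\big),\qquad \mathcal S(\zeta)=\{(i,j):|\tilde H_{ij}|>t/2\}.
\]
Let $\pi$ be the following product distribution of $\zeta$. The four matrices are standard Gaussian. Each coordinate of $(\tilde a,\tilde b)$ equals $1$ with probability $1-1/d$, and equals each of $0,d^{-2},\dots,1-d^{-2}$ with probability $d^{-3}$.

Let $\Omega$ be the set of observed positions. For a fixed set $\mathcal S$ we have $\E\, e^{-|\mathcal S\cap\Omega|}\le e^{-p|\mathcal S|/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-d^{-11}$,
\[
\E_\pi\exp\big(p|\mathcal S|/2-|\mathcal S\cap\Omega|\big)\le d^{11}.
\]
There are at most $d$ levels, so this holds at all of them with probability at least $1-d^{-10}$. We work on that event. The variational inequality $\E_{\pi'}g\le D_{\rm KL}(\pi'\|\pi)+\log\E_\pi e^g$ gives, for every distribution $\pi'$,
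\begin{equation}\label{eq:pac}
\frac p2\,\E_{\pi'}|\mathcal S|\le\E_{\pi'}|\mathcal S\cap\Omega|+D_{\rm KL}(\pi'\|\pi)+11\log d .
\end{equation}

Given $H\in\K$ and its representation, let $\pi'$ be the law of
\[
\tilde P=PE_0+E_1,\quad\tilde Q=QE_0+E_2,\quad\tilde A=\sqrt{n\mu}\,A+E_3,\quad\tilde B=\sqrt{n\mu}\,B+E_4 .
\]
Here $E_0,\dots,E_4$ are independent standard Gaussian matrices, and $(\tilde a,\tilde b)$ is $(a,b)$ rounded down to multiples of $d^{-2}$. Condition on $E_0$ and use convexity of relative entropy. This gives
\[
D_{\rm KL}(\pi'\|\pi)\le\frac n2\big(\fro P^2+\fro Q^2+\mu\fro A^2+\mu\fro B^2\big)+3k\log d+2\lesssim\frac{k\log d}{t^2}.
\]

Under $\pi'$, the difference $\tilde H_{ij}-H_{ij}$ has three parts. The first is a centered average of $n$ independent products of two centered Gaussian variables, each of variance at most $2$. The second is a centered Gaussian of variance at most $2/n$. The third is a rounding error of size at most $2d^{-2}\le t/4$. For $C_1$ large, Bernstein's inequality gives $\pi'(|\tilde H_{ij}-H_{ij}|>t/2)\le d^{-2}$.

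Since $H$ vanishes on $\Omega$, it follows that $\E_{\pi'}|\mathcal S\cap\Omega|\le1$. Also $\E_{\pi'}|\mathcal S|\ge N_t/2$, where $N_t$ is the number of entries with $|H_{ij}|>t$. So \eqref{eq:pac} gives $t^2N_t\lesssim k\log d/p$. Entries of size at most the smallest level contribute at most $4d_1d_2/d^2\le1$ to $\fro H^2$. Summing over the $O(\log d)$ levels,
\[
\fro H^2\le1+\sum_t4t^2N_t\lesssim k\log^2d/p. \qedhere
\]
\end{proof}

\subsection{Column-wise sketching}

\begin{prop}\label{prop:sk}
For sketching, suppose that $r_0=0$ or $\mu\ge(\log d)/d$. Then the kernel condition holds with $\rho=cL/d$, with probability at least $1-d^{-10}$.
\end{prop}

\begin{proof}
Let $\mathcal T=\{E+UA^\top:\|E\|_*+\sqrt\mu\sum_j\|A_j\|_2\le1\}$ and
\[
\Psi=\sup_{H\in\mathcal T}\sum_{j,l}\Big(\sqrt{2/\pi}\,\|He_j\|_2-|\xi_{jl}^\top He_j|\Big).
\]
Let $\mathcal G$ be a standard Gaussian $d_1\times d_2$ matrix. Symmetrization and the contraction principle \cite{ledoux} give
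\[
\E\Psi\lesssim\sqrt L\,\E\sup_{H\in\mathcal T}\langle\mathcal G,H\rangle\le\sqrt L\,\Big(\E\|\mathcal G\|+\mu^{-1/2}\,\E\max_j\|U^\top\mathcal Ge_j\|_2\Big)\lesssim\sqrt{Ld}.
\]
For $r_0>0$ the last step uses $r_0=\fro V^2\le\mu d$ and $\log d\le\mu d$. As a function of the Gaussian vectors, $\Psi$ has Lipschitz constant at most $\sqrt L\sup_{\mathcal T}\fro H$. This is at most $\sqrt{L/\mu}$, and it equals $\sqrt L$ if $r_0=0$. Gaussian concentration gives $\Psi\lesssim\sqrt{Ld}$ with probability at least $1-d^{-10}$. On that event, every $H=E+UA^\top$ in $\K$ satisfies
\begin{equation}\label{eq:l1}
\sum_j\|He_j\|_2\lesssim\sqrt{d/L}\,\Big(\|E\|_*+\sqrt\mu\sum_j\|A_j\|_2\Big).
\end{equation}

Now let $H$ be as in Definition~\ref{def:ker}, and recall that $a=\one$. Put $w_j=\|He_j\|_2$ and apply \eqref{eq:l1} to
\[
HD_w=(PQ^\top+BV^\top D_b)D_w+U(D_wA)^\top\in\K .
\]
The left side is $\fro H^2$. The rows of $Q$ and $V$ have squared norms at most $\theta$ and $\mu$, and $\|w\|_2=\fro H$. Therefore
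\[
\fro H^2\lesssim\sqrt{d/L}\,\big(\sqrt\theta\,\fro P+\sqrt\mu\,\fro B+\sqrt\mu\,\fro A\big)\fro H\lesssim\sqrt{d/L}\;\theta\sqrt k\,\fro H. \qedhere
\]
\end{proof}

\section{Error bounds at stationary points}\label{sec:upper}

\subsection{Proof of Proposition~\ref{prop:main}}

We first trim the error so that the kernel condition applies. By (S2), the trimmed lines carry little of $Z$. We then bound the complexity of the error by a small multiple of itself plus $O(\chi)$. The implicit constants below do not depend on $\eta$, which is chosen at the end.

\medskip\noindent\textbf{Setup.} Let $k$ be the number of entries of $(a,b)$ below $1$. Put $H=D_a(M-X)D_b/\delta\in\K$ and $\theta=\lambda/\eta$. Apply Lemma~\ref{lem:trim}, and let $k'\le\nu/\theta$ be the number of entries of $(\alpha,\beta)$ below $1$. For a $d_1\times d_2$ matrix $Y$, write $\bar Y=D_\alpha YD_\beta$. Define
\[
\omega=\chi+\eta(\lambda k+\nu).
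\]
Our goal is to show that $\lambda k+\nu\lesssim\omega$.

By \eqref{eq:inv}, $\bar H\in\K$. Apply the kernel condition with $k+\nu/\theta$ in place of $k$; if this number is zero, then $\bar H=0$. Since $\theta/\rho\le\eta^2$ and $\mu\le\eta\lambda$, we obtain
\begin{equation}\label{eq:small}
\fro{\bar H}^2\le\frac\theta\rho(k\theta+\nu)\le\omega,\qquad\lambda k'\le\omega,\qquad\mu(k+k')\le\omega .
\end{equation}

Split $M-M_0=M_1+M_2$ according to whether the singular values exceed $\delta$, and put $N_m=D_aM_mD_b/\delta$ for $m=0,1,2$. Then
\[
\rank\bar N_1\le\omega,\qquad\|\bar N_2\|\le1,\qquad\fro{\bar N_2}^2\le\|\bar N_2\|_*\le\omega .
\]
Moreover $\bar N_0=\bar U\Sigma\bar V^\top$, where $\bar U=D_{\alpha a}U$, $\bar V=D_{\beta b}V$ and $\Sigma=\Sigma_0/\delta$. Let $\sigma$ be the least singular value of $\Sigma$, with $\sigma=1$ if $r_0=0$. By \eqref{eq:chi}, $r_0/\sigma\le\omega$.

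Split $Z=Z_1+Z_2$, where $Z_1=\hat U\hat\Sigma\hat V^\top$ contains the $h$ singular values above $1$. Let $Z_2=P_2Q_2^\top$ be balanced, and put $\tau=\|Z_2\|_*$. By (S2), the rows of $\hat U$, $\hat V$, $P_2$ and $Q_2$ that belong to weighted lines have squared norm at most $4\lambda$. With $\check U=D_\alpha\hat U$ and $\check V=D_\beta\hat V$, \eqref{eq:small} gives
\begin{gather}
\fro{U-\bar U}^2+\fro{V-\bar V}^2\le\omega,\qquad\fro{\hat U-\check U}^2+\fro{\hat V-\check V}^2\le4\omega,\label{eq:frames}\\
\|Z_2-\bar Z_2\|_*\le\sqrt\tau\,\big(\fro{P_2-D_\alpha P_2}+\fro{Q_2-D_\beta Q_2}\big)\le4\sqrt{\omega\tau}.\label{eq:Z2}
\end{gather}
Finally, set
\begin{equation}\label{eq:Delta}
\Delta=\bar N_0+\bar N_1-\bar Z_1=\bar H+\bar Z_2-\bar N_2,\qquad\text{so that}\quad\fro\Delta^2\le6\omega+3\tau .
\end{equation}

\medskip\noindent\textbf{Step 1: $h\le r_0+C\omega$.} Let $K=\hat U^\top\bar Z_1\hat V=(\hat U^\top\check U)\hat\Sigma(\hat V^\top\check V)^\top$. By \eqref{eq:frames} and Lemma~\ref{lem:frames} with $S=T=I_h$, at least $h-16\omega$ singular values of $K$ are at least $1/4$. On the other hand, $\hat U^\top Z_2=0$ implies
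\[
K=\hat U^\top(\bar N_0+\bar N_1)\hat V+\hat U^\top(\bar N_2-\bar H)\hat V-(\check U-\hat U)^\top Z_2\check V .
\]
The first term has rank at most $r_0+\omega$. The other two together have Frobenius norm at most $4\sqrt\omega$. Hence $h-16\omega\le r_0+257\omega$.

\medskip\noindent\textbf{Step 2: comparison of subspaces.} Let $\Pi_1$ project onto the sum of the column spaces of $\check U$ and $\bar N_1$. Let $\Pi_2$ project onto the sum of the column spaces of $\check V$ and $\bar N_1^\top$. Then
\[
h\le\rank\Pi_1\le h+\omega\le r_0+C\omega,\qquad\Pi_1^\perp\Delta=\Pi_1^\perp\bar N_0,\qquad\Delta\Pi_2^\perp=\bar N_0\Pi_2^\perp .
\]
We claim that $\fro{\Pi_1^\perp\bar U}^2\lesssim\omega$. If $\sigma<8$, this is clear from $r_0\le8\omega$. Otherwise, let $E\subset\R^{r_0}$ be spanned by the right singular vectors of $\bar V$ with singular values at least $1/2$. By Lemma~\ref{lem:frames}, its codimension is at most $4\omega$. Let the columns of $O$ be an orthonormal basis of $\Sigma E$. There is a matrix $Y$ with $\Sigma\bar V^\top Y=O$ and $\|Y\|\le2/\sigma$. Since $\|\bar Z_2\|\le1$ and $Y$ has at most $r_0$ columns,
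\[
\fro{\Pi_1^\perp\bar UO}=\fro{\Pi_1^\perp\Delta Y}\le\frac2\sigma\big(2\sqrt\omega+\sqrt{r_0}\big)\lesssim\sqrt\omega .
\]
The orthogonal complement of $\Sigma E$ contributes at most $4\omega$ to $\fro{\Pi_1^\perp\bar U}^2$. This proves the claim.

The claim, \eqref{eq:frames} and $\Pi_1^\perp\check U=0$ bound $\fro{\Pi_1^\perp U}$ and $\fro{\Pi_1^\perp\hat U}$ by $C\sqrt\omega$. By \eqref{eq:proj}, and by the same argument for the transposes,
\begin{equation}\label{eq:close}
\fro{\Pi_1-UU^\top}+\fro{\Pi_1-\hat U\hat U^\top}+\fro{\Pi_2-VV^\top}+\fro{\Pi_2-\hat V\hat V^\top}\lesssim\sqrt\omega .
\end{equation}

Let $\bar\Pi$ project onto the column space of $\bar U$. At most $4\omega$ singular values of $\bar U$ are below $1/2$, so $\fro{\Pi_1^\perp\bar\Pi}^2\le4\fro{\Pi_1^\perp\bar U}^2+4\omega\lesssim\omega$. Furthermore,
\[
\Pi_1^\perp\Delta\Pi_2^\perp=\Pi_1^\perp\bar\Pi\bar N_0\Pi_2^\perp=\Pi_1^\perp\bar\Pi\Delta\Pi_2^\perp .
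\]
Consequently,
\begin{equation}\label{eq:corner}
\|\Pi_1^\perp\Delta\Pi_2^\perp\|_*\lesssim\sqrt\omega\,\fro\Delta .
\end{equation}

\medskip\noindent\textbf{Step 3: $\tau\lesssim\omega$.} We first show that
\begin{equation}\label{eq:large}
\sum_{q\le h}\frac1{1+\sigma_q(Z)}\lesssim\omega .
\end{equation}
If $\sigma<8$, then $h\lesssim\omega$ by Step 1. Suppose $\sigma\ge8$. By Lemma~\ref{lem:frames}, $\bar N_0$ has at least $r_0-4\omega$ singular values that are at least $\sigma/4$. The matrix $\bar Z-\bar N_0=\bar N_1+\bar N_2-\bar H$ is the sum of a matrix of rank at most $2\omega$ and a matrix of spectral norm at most $2$. Since $\sigma_q(Z)\ge\sigma_q(\bar Z)$, at least $r_0-6\omega$ singular values of $Z$ satisfy $1+\sigma_q(Z)\ge\sigma/8$. By Step 1, the sum in \eqref{eq:large} is at most $8r_0/\sigma+C\omega$. This proves \eqref{eq:large}.

Let $G$ be as in \eqref{eq:G}. The left side of \eqref{eq:large} equals both $\fro{\hat U^\top W_1}^2$ and $\fro{W_2\hat V}^2$. With \eqref{eq:close}, this gives $\fro{\Pi_1G}+\fro{G\Pi_2}\lesssim\sqrt\omega$. Decompose $\Delta=\Pi_1\Delta+\Pi_1^\perp\Delta\Pi_2+\Pi_1^\perp\Delta\Pi_2^\perp$ and use \eqref{eq:corner}. We get
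\begin{equation}\label{eq:GD}
|\langle G,\Delta\rangle|\lesssim\sqrt\omega\,\fro\Delta .
\end{equation}
Next, $\langle G,Z_1\rangle\le\|W_1Z_1W_2\|_*=\sum_{q\le h}\sigma_q/(1+\sigma_q)$, so \eqref{eq:G} implies
\begin{equation}\label{eq:GZ}
\langle G,Z_2\rangle\ge\tau/2-\epsilon .
\end{equation}
Since $\bar H\in\K$, we have $\langle G,\bar H\rangle=0$. Thus $\langle G,\bar Z_2\rangle=\langle G,\Delta\rangle+\langle G,\bar N_2\rangle$. Combining this with \eqref{eq:Z2}, \eqref{eq:Delta}, \eqref{eq:GD} and \eqref{eq:GZ} gives
\[
\tau\lesssim\omega+\sqrt{\omega\tau}+\sqrt{\omega(\omega+\tau)} .
\]
Hence $\tau\lesssim\omega$, and $\fro\Delta^2\lesssim\omega$.

\medskip\noindent\textbf{Step 4: $\lambda k\lesssim\omega$.} If $a_i<1$, then (S2) gives
\[
\frac\lambda2\le\|\hat U_i\|_2^2+\|(P_2)_i\|_2^2\le2\mu+2\big\|(\hat U\hat U^\top-UU^\top)_i\big\|_2^2+\|(P_2)_i\|_2^2 .
\]
The same holds for columns. Summing over the $k$ lines of weight below $1$ and using \eqref{eq:close}, we obtain $\lambda k\lesssim\mu k+\omega+\tau\lesssim\omega$.

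\medskip\noindent\textbf{Step 5: $\nu\lesssim\omega$.} Put $\bar H_\perp=(I-UU^\top)\bar H(I-VV^\top)$. By \eqref{eq:Delta}, \eqref{eq:close} and \eqref{eq:corner},
\begin{equation}\label{eq:Hperp}
\|\bar H_\perp\|_*\lesssim\sqrt\omega\,\big(\fro{\bar H}+\fro\Delta\big)+\tau+\|\bar N_2\|_*\lesssim\omega .
\end{equation}
Let $A=\bar H^\top U$ and $B=(I-UU^\top)\bar HV$, so that $\fro A^2+\fro B^2\le\fro{\bar H}^2\le\omega$. By \eqref{eq:frames}, the matrix
\[
\bar H-\bar UA^\top-B\bar V^\top=\bar H_\perp+(U-\bar U)A^\top+B(V-\bar V)^\top
\]
has nuclear norm $O(\omega)$. Take its balanced factorization as $PQ^\top$. Since $\mu\le\theta$, this gives a representation of $\bar H$ relative to $(\alpha a,\beta b)$ with total energy $O(\omega)$. Lemma~\ref{lem:trim}(b) yields $\nu\lesssim\omega$.

\medskip\noindent\textbf{Proof of (i).} Steps 4 and 5 show that
\[
\lambda k+\nu\le C_*\big(\chi+\eta(\lambda k+\nu)\big)
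\]
for an absolute constant $C_*\ge1$. Choose $\eta=1/(2C_*)$. Then $\lambda k+\nu\le2C_*\chi$ and $\omega\le2\chi$. Delete every line on which one of $a,b,\alpha,\beta$ is below $1$. There are at most $k+k'\le2C_*\chi/\lambda$ such lines. On the remaining submatrix $M-X=\delta\bar H$, and (i) follows from \eqref{eq:small}.

\medskip\noindent\textbf{Proof of (ii).} If $\chi\le\gamma\lambda$ with $\gamma<1/(2C_*)$, then $k=k'=0$. So no line is deleted and all weights equal $1$. Suppose also that $M=M_0$ and $\epsilon=0$. Then $N_1=N_2=0$, $\bar H=H$ and $\Delta=H+Z_2$. From \eqref{eq:GZ}, $\langle G,H\rangle=0$ and \eqref{eq:GD},
\[
\tau\lesssim\sqrt\chi\,\fro\Delta .
\]
Since $\chi\le1$, this gives $\fro H\le\fro\Delta+\tau\lesssim\fro\Delta$. The first inequality in \eqref{eq:Hperp} then gives $\|H_\perp\|_*\lesssim\sqrt\chi\,\fro\Delta$.

Suppose $H\ne0$. Use the representation from Step 5, in which now $PQ^\top=H_\perp$. For $\theta'=2\|H_\perp\|_*+\sqrt\mu\,\fro H$, its total $\theta'$-energy is at most $\theta'$. The kernel condition with $k=1$ gives $\fro H\le\theta'/\sqrt\rho$. As $\mu\le\rho/4$, we get $\fro H\le4\|H_\perp\|_*/\sqrt\rho$. Therefore
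\[
\fro\Delta\le\fro H+\tau\lesssim\sqrt{\chi/\rho}\;\fro\Delta\le\sqrt\gamma\,\fro\Delta .
\]
For small $\gamma$ this forces $\Delta=0$, which contradicts $\fro H\lesssim\fro\Delta$. Hence $H=0$, that is, $X=M$. \qed

\subsection{Proofs of Theorems~\ref{thm:unif} and~\ref{thm:exact}}

Let $\rho$ be as in Proposition~\ref{prop:mc} or Proposition~\ref{prop:sk}. Choose $c_0$ in \eqref{eq:lam} so that $\lambda\le\eta^3\rho$ in both models, and put $\mu=\eta\lambda$.

For Theorem~\ref{thm:unif}, take $M_0=0$. The kernel condition holds with probability at least $1-d^{-10}$, and this event does not involve $M$, $r$ or $\delta$. The hypothesis on $M$ gives $\chi\le2r+\epsilon$. Now apply Proposition~\ref{prop:main}(i) with $\epsilon=0$.

For Theorem~\ref{thm:exact}, take $M_0=M$ and $c=\min(\eta,\gamma/2)$. For sketching, the assumption $L\ge C\log d$ ensures that $\mu\ge(\log d)/d$. So the kernel condition holds with the stated probability. We have $\chi\le\epsilon+\gamma\lambda/2$, and Proposition~\ref{prop:main}(ii) shows that every stationary point equals $(M,\one,\one)$. The sublevel sets of $F$ are compact, so a global minimizer exists, and it is stationary. \qed

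\medskip
The same arguments with $\epsilon=\gamma\lambda/2$, together with Lemma~\ref{lem:alg}, give the algorithmic guarantee.

\begin{cor}
Run the algorithm of Section~\ref{sec:alg} with $\epsilon=\gamma\lambda/2$ from any feasible $X^0$. It stops after $O(\lambda^{-1}d\log(1+\|X^0\|/\delta))$ updates, each requiring at most one semidefinite program. Under the hypotheses and on the event of Theorem~\ref{thm:unif}, its output satisfies the conclusion of that theorem. Under the hypotheses and on the event of Theorem~\ref{thm:exact}, its output satisfies $\fro{X-M}\le C\delta$.
\end{cor}

\section{Information-theoretic lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct $H\in\K$ of rank at most $r$ with $rs$ nonzero entries, no two of which share a weighted line.

For completion, at least $n/2$ rows contain at most $2pn$ observed entries. Choose $r$ disjoint groups of $s$ such rows. Each group has observations in at most $2pns\le n/2$ columns. Since $rs\le n/2$, we can assign to each group $s$ columns in which it has no observation, with different groups receiving disjoint sets. Let $H$ equal $1$ on the resulting $r$ blocks and $0$ elsewhere. The diagonals of the blocks provide the required entries.

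For sketching, choose $r$ disjoint groups of $s$ columns. Each group has $sL\le n-1$ sketching vectors, so some nonzero vector is orthogonal to all of them. Place that vector in every column of the group, and let the other columns of $H$ vanish. Select one nonzero entry in each of the $rs$ columns.

Rescale $H$ so that the selected entries have modulus at least $t$. The matrices $H$ and $-H$ give the same data, and hence the same estimate. At each selected position, the estimate differs by at least $t$ from one of them. For one of the two matrices this happens at $rs/2$ or more positions. Deleting a weighted line removes at most one of these positions.
\end{proof}

\section{Discussion}

The max norm and the mixed norm play a different role here than in \cite{lee}. They are not the objective, and the unknown matrix need not be small in either of them. Factorizations of the same kind are used to describe the kernel. The optimized weights and the trimming lemma then bring the error at a stationary point into the range where that description applies.

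Several questions remain. The lines deleted in Theorem~\ref{thm:unif} depend on $M$, and the algorithm does not certify which ones they are. We do not know whether all stationary points converge to $M$ as $\delta\to0$ when $M$ is coherent but becomes incoherent after rescaling its lines. Our noise bound is a worst-case bound, and we have not derived the minimax rate for Gaussian noise. Finally, it would be useful to remove the factor $\log^2d$ for completion, and to obtain the same description of stationary points for an objective with $O(rd)$ variables.

\begin{thebibliography}{99}
\small

\bibitem{bhojanapalli} S. Bhojanapalli and P. Jain. Universal matrix completion. In \emph{ICML}, 2014.

\bibitem{cailu} J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

\bibitem{caizhou} T. T. Cai and W.-X. Zhou. Matrix completion via max-norm constrained optimization. \emph{Electronic Journal of Statistics}, 10(1):1493--1525, 2016.

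\bibitem{chenli} J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{chenward} Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward. Completing any low-rank matrix, provably. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{cheng} Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. In \emph{COLT}, 2018.

\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{fazel} M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{American Control Conference}, 2003.

\bibitem{fornasier} M. Fornasier, H. Rauhut, and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. \emph{SIAM Journal on Optimization}, 21(4), 2011.

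\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

\bibitem{foygel} R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In \emph{COLT}, 2011.

\bibitem{gejin} R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. In \emph{ICML}, 2017.

\bibitem{gelee} R. Ge, J. D. Lee, and T. Ma. Matrix completion has no spurious local minimum. In \emph{NIPS}, 2016.

\bibitem{hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

\bibitem{horn} R. A. Horn and C. R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{kelner} J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

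\bibitem{kummerle} C. K\"ummerle and C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. In \emph{ICML}, 2021.

\bibitem{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In \emph{NIPS}, 2002.

\bibitem{ledoux} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lee} K. Lee, R. S. Srinivasa, M. Junge, and J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv preprint, 2021.

\bibitem{mohan} K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{nayer} S. Nayer and N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. arXiv:2102.10217, 2021.

\bibitem{wang} S. Wang, T. Zhang, and Z. Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938, 2014.

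\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

\end{thebibliography}

\end{document}
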